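# The error distribution of randomly-shifted Haar lattice rules in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An integral over $\mathbb R^s$ is estimated from the values of the integrand on a randomly-shifted lattice of density $n$, the lattice being drawn from Haar measure. We determine the distribution of the error, over the lattice and the shift, for every integrable function and every $n$. The approximation holds in Kolmogorov distance as $s\to\infty$, uniformly in the function and in $n$. The error behaves like a sum of three independent terms: a Poisson sum of function values, a Poisson sum of Fourier terms with random phases, and a normal variable. We also obtain a necessary and sufficient condition for a central limit theorem as $s\to\infty$. For integrands supported on a set of unit volume, we show that the rule behaves like Poisson Monte Carlo sampling when $n\le\gamma^s$ with $\gamma<e/2$, and that $e/2$ is sharp. For a fixed integrand in a fixed large dimension, any atomless limit law as $n\to\infty$, under a regularly varying normalization with exponent in a given bounded range, is close to a symmetric stable law. This gives nearly valid confidence intervals from a fixed number of replicates. No explicit rate in $s$ is obtained, and lattices constrained to contain $\mathbb Z^s$ are not covered.

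**AMS subject classifications:** Primary 62E20; secondary 60F05, 11H06, 65C05.

**Keywords and phrases:** Lattice rule, random lattice, integration error, infinitely divisible law, confidence interval.

## 1. Introduction

A randomly-shifted lattice rule estimates $\mu=\int_{\mathbb R^s}f$ by

$$\hat\mu_n=\frac1n\sum_{x\in L+U}f(n^{-1/s}x),\tag{1}$$

where $L$ is a lattice of covolume one and $U$ is uniform modulo $L$. When $f$ vanishes outside the unit cube, the sum involves $n$ points on average. Its accuracy is assessed from a small number $m$ of independent shifts, so the validity of a confidence interval depends on the distribution of $\hat\mu_n-\mu$.

L'Ecuyer, Munger and Tuffin (2010) studied this distribution for integration lattices, which contain $\mathbb Z^s$ after scaling. They found non-normal limits in one dimension, and a central limit theorem (CLT) as $s\to\infty$ for sums of one-dimensional functions. For general integrands they saw little prospect of a useful description. Later work on confidence intervals includes experiments (L'Ecuyer *et al.*, 2023), CLTs in which $m$ grows (Nakayama and Tuffin, 2024), and quantile intervals for digital nets with very smooth integrands (Pan, 2025).

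We show that a description valid for all integrands exists in high dimension, provided that $L$ is drawn from Haar measure. Our main result, Theorem 7, says that every integrable $f$ splits into three parts, which contribute almost independently to the error:

- A part concentrated on a small set of points is sampled as if the lattice were a Poisson process.
- A part concentrated on a small set of frequencies is aliased as if the dual lattice were a Poisson process.
- The remainder produces a normal error.

The approximation is uniform in $f$ and $n$. It requires no smoothness and no relation between $n$ and $s$, and it holds jointly for $m$ shifts of one lattice. It is a counterpart of the theorem of Kolmogorov (1956) on the uniform approximation of sums of independent, identically distributed variables by infinitely divisible laws.

Three further results accompany it. The standardized error obeys a CLT as $s\to\infty$ if and only if both $f$ and $\hat f$ satisfy a Lindeberg condition (Corollary 5). For $n\le\gamma^s$ with $\gamma<e/2$, the rule has asymptotically the same error law as Poisson Monte Carlo on every integrand whose support has unit volume (Corollary 8). Finally, for fixed large $s$ and $n\to\infty$, atomless limit laws under regularly varying normalizations are nearly symmetric stable, and two simple confidence intervals are then nearly valid for fixed $m$ (Theorem 9).

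The closest earlier results come from the geometry of numbers. Poisson behavior of a Haar lattice in sets of bounded volume goes back to Rogers (1956); see also Södergren (2011) and Kim (2016). Klartag (2026) proves it in total variation for volumes up to a small multiple of $s$. Strömbergsson and Södergren (2019) prove a CLT for counts in sets whose volume grows subexponentially in $s$, and Alam, Ghosh and Han (2024) extend it to shifted lattices under the same restriction. Strömbergsson and Södergren (2022) show that the lengths of the short vectors of a lattice and of its dual are asymptotically independent Poisson processes. In fixed dimension, Poisson sums of Fourier terms with random phases appear in the work of Dolgopyat and Fayad (2020) on boxes. Here the function is arbitrary, its support may have any volume, and the three effects can occur together.

The main obstacle is the moment formula of Rogers (1955). Its usual estimates lose powers of the volume of the support. Proposition 2 gives an estimate that depends only on $\|f\|_2$, $\|f\|_\infty$ and $\|\hat f\|_\infty$. Its proof takes a Fourier transform in some of the variables, selected by an optimization over a matroid base polytope, and then applies the sharp inequalities of Beckner (1975) and of Brascamp and Lieb (1976). The role of this polytope in the latter inequality is known from Barthe (1998).

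The choice of Haar measure matters. It is the limit law of rescaled random rank-1 lattices with a large prime modulus (Goldstein and Mayer, 2003), but it has no alignment with the unit cube. For a projection-regular integration lattice and $f(u)=u_1$ on the cube, the error is uniform in every dimension, so Theorem 7 fails for such lattices. Also, our probabilities include the choice of $L$, and we do not compute how large $s$ must be.

Section 2 gives definitions and the moment estimate. Section 3 finds the characteristic function of the error, and Section 4 proves the main theorem. Section 5 compares with Monte Carlo, and Section 6 treats fixed integrands and confidence intervals. The moment estimate is proved in Appendix A.

## 2. Randomly-shifted Haar lattices

### 2.1. Definitions

Integrands are real. We write $|S|$ for Lebesgue measure, $\mathrm e(t)=e^{2\pi it}$, and $\hat F(\xi)=\int F(x)\,\mathrm e(-\xi\cdot x)\,dx$. The *Kolmogorov distance* $d(X,Y)$ between random vectors is the supremum distance between their joint distribution functions.

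Let $L$ have the Haar probability distribution on the lattices of covolume one in $\mathbb R^s$. Its dual $L^*$ has the same distribution. Given $L$, let $U_1,\dots,U_m$ be independent and uniform modulo $L$. Let $g_{n,a}(f)$ be the error $\hat\mu_n-\mu$ with shift $U_a$, for any real $n>0$. We omit $a$ when only one shift is involved.

The rescaling

$$F(x)=n^{-1}f(n^{-1/s}x),\qquad \hat F(\xi)=\hat f(n^{1/s}\xi)\tag{2}$$

gives $g_{\lambda n,a}(f)=g_{\lambda,a}(F)$ for all $\lambda>0$. A statement about all integrands at density one is therefore a statement about all densities. We write $g_a=g_{1,a}$.

For $r<s$ and measurable $\phi\ge0$, we have (Rogers, 1955; Schmidt, 1957)

$$\mathbb E\sum_{\substack{v_1,\dots,v_r\in L\\ \text{linearly independent}}}\phi(v_1,\dots,v_r)=\int_{(\mathbb R^s)^r}\phi .\tag{3}$$

For $F\in L^1\cap L^2$, the Fourier expansion in the shift and (3) give

$$g_a(F)=\sum_{0\ne h\in L^*}\hat F(h)\,\mathrm e(h\cdot U_a),\qquad \mathbb E[g_a(F)^2]=\|F\|_2^2 .\tag{4}$$

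These formulas extend $g_a$ to $L^2$, and hence linearly to $L^1+L^2$. Moreover, $\mathbb E|g_a(F)|\le 2\|F\|_1$ and $\mathbb E|g_a(F)|\le\|\hat F\|_1$.

### 2.2. Cumulants

Let $W\subseteq\mathbb Q^k$ be a subspace of dimension $r$. Let $w$ be a $k\times r$ matrix whose columns form a $\mathbb Z$-basis of $W\cap\mathbb Z^k$. For Schwartz functions $F_1,\dots,F_k$, put

$$I_W=\int_{(\mathbb R^s)^r}\prod_{i=1}^kF_i\Big(\sum_{l=1}^r w_{il}z_l\Big)\,dz .$$

This does not depend on the basis. Call $W$ *indecomposable* if there is no proper nonempty set $J$ of indices with $W=(W\cap\mathbb Q^J)\oplus(W\cap\mathbb Q^{J^c})$. Given $a_1,\dots,a_k\in\{1,\dots,m\}$, call $W$ *admissible* if it contains the indicator vector of each class $\{i:a_i=a\}$.

**Lemma 1.** *Let $k\ge2$ and let $s$ be large enough in terms of $k$. The joint cumulant of $g_{a_1}(F_1),\dots,g_{a_k}(F_k)$ is the sum of $I_W$ over the indecomposable admissible $W$.*

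*Proof.* Consider the expectation of $\prod_i\sum_{x_i\in L+U_{a_i}}F_i(x_i)$. Choose a representative index in each nonempty class. A tuple $(x_i)$ is determined by its representative points and by the differences $d_i\in L$ between each $x_i$ and the representative of its class. Averaging over the shifts turns the sums over the representative points into Lebesgue integrals.

Let $W'\subseteq\mathbb Q^k$ be the annihilator of the rational linear relations among the $d_i$. Through a $\mathbb Z$-basis of $W'\cap\mathbb Z^k$, the tuples $(d_i)$ with a given $W'$ correspond bijectively to the linearly independent $(\dim W')$-tuples in $L$. By (3) they contribute $I_W$, where $W$ is spanned by $W'$ and the class indicators. Each admissible $W$ occurs once.

The resulting series converges absolutely. Indeed, let $H$ be the largest absolute value of a maximal minor of $w$. For fixed $F_i$, the integral with absolute values is $O(H^{-s})$. The minors determine $W$, so only polynomially many $W$ have a given $H$.

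Finally, each $W$ is uniquely a direct sum of indecomposable subspaces over a partition of the indices. It is admissible exactly when its summands are, and $I_W$ is the product of their integrals. This is the relation between moments and cumulants. Centering does not change cumulants of order at least two. $\square$

**Proposition 2.** *For each $k\ge3$ there are $C,c>0$ with the following property. If $s\ge C$ and the Schwartz functions $F_i$ satisfy*

$$\|F_i\|_2\le1,\qquad\|F_i\|_\infty\le1,\qquad\|\hat F_i\|_\infty\le1,$$

*then $\sum_W|I_W|\le Ce^{-cs}$. The sum is over all indecomposable $W\subseteq\mathbb Q^k$ other than the lines $\mathbb Q\varepsilon$ and the hyperplanes $\varepsilon^\perp$ with $\varepsilon\in\{-1,1\}^k$.*

The proof is in Appendix A. The excluded lines will produce the Poisson points, and the excluded hyperplanes will produce the Poisson frequencies.

### 2.3. Two known inequalities

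For $1<q<2$ and $1/q+1/q'=1$, Beckner (1975) proved that

$$\|\hat F\|_{q'}\le\rho_q^{\,s}\|F\|_q,\qquad \rho_q=\big(q^{1/q}/q'^{\,1/q'}\big)^{1/2}<1.\tag{5}$$

Put $\rho=\rho_{4/3}$. If $F$ vanishes outside $S$, Hölder's inequality then gives

$$\|\hat F\|_4\le\rho^s|S|^{1/4}\|F\|_2,\qquad\|\hat F1_T\|_2\le\rho^s(|S||T|)^{1/4}\|F\|_2.\tag{6}$$

The same holds with $F$ and $\hat F$ interchanged.

For an infinitely divisible $Y$ with Gaussian variance $\sigma^2$ and Lévy measure $\nu$, let

$$D_Y(r)=\sigma^2/r^2+\int\min(1,x^2/r^2)\,\nu(dx).$$

There is an absolute constant $C$ such that (Petrov, 1975, Chapter III)

$$\sup_y\mathbb P[y\le Y\le y+r]\le C\,D_Y(r)^{-1/2}.\tag{7}$$

## 3. The characteristic function of the error

### 3.1. A formula for square-integrable functions

Let $J_0(t)=\mathbb E[e^{it\cos\Theta}]$, with $\Theta$ uniform on $[0,2\pi)$. For $\mathbf F=(F_1,\dots,F_m)$, define

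$$\Psi_{\rm p}(\mathbf F)=\sum_a\int(e^{iF_a}-1-iF_a),\qquad \Psi_{\rm f}(\mathbf F)=\frac12\int\Big(\prod_aJ_0(2|\hat F_a|)-1\Big),$$

and $\Psi(\mathbf F)=\Psi_{\rm p}(\mathbf F)+\Psi_{\rm f}(\mathbf F)+\frac12\sum_a\|F_a\|_2^2$. The first two terms are the exponents of Poisson sums over points and over frequencies. Each accounts for the whole variance, and the third term removes the double count.

**Theorem 3.** *For fixed $m$ and $R$,*

$$\lim_{s\to\infty}\ \sup_{\|F_1\|_2,\dots,\|F_m\|_2\le R}\Big|\mathbb E\exp\Big(i\sum_ag_a(F_a)\Big)-e^{\Psi(\mathbf F)}\Big|=0.$$

For the proof, write

$$\Psi(\mathbf F)=-\frac12\sum_a\|F_a\|_2^2+\int\psi(\mathbf F)+\int\chi(\hat{\mathbf F}),\tag{8}$$

where

$$\psi(u)=\sum_a\Big(e^{iu_a}-1-iu_a+\frac{u_a^2}2\Big),\qquad \chi(z)=\frac12\,\mathbb E\Big[\cos V-1+\frac{V^2}2\Big].$$

Here $V=2\,\mathrm{Re}\sum_az_ae^{i\Theta_a}$, with independent uniform phases. Both $\psi$ and $\chi$ vanish at zero, and their gradients at $u$ are $O(\min(|u|,|u|^2))$, hence $O(|u|^{3/2})$. For $\mathbf H$ and $\mathbf H'$ bounded in $L^2$, Hölder's inequality gives

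$$\Big|\int\psi(\mathbf H+\mathbf H')-\int\psi(\mathbf H)\Big|\le C\min(\|\mathbf H'\|_2,\|\mathbf H'\|_4),\tag{9}$$

and likewise for $\chi$, with $C$ independent of $s$.

**Lemma 4.** *Let $s\to\infty$, with $|S|$, $|T|$ and the $L^2$ norms of $\mathbf P,\mathbf Q,\mathbf G$ bounded. Suppose that $\mathbf P$ vanishes outside $S$, that $\hat{\mathbf Q}$ vanishes outside $T$, and that $\|\mathbf G1_S\|_2+\|\hat{\mathbf G}1_T\|_2\to0$. Then*

$$\Psi(\mathbf P+\mathbf Q+\mathbf G)=\Psi_{\rm p}(\mathbf P)+\Psi_{\rm f}(\mathbf Q)+\Psi(\mathbf G)+o(1).$$

*Proof.* By (6), $\|\mathbf Q\|_4\to0$. Hence, by (9),

$$\int\psi(\mathbf P+\mathbf Q+\mathbf G)=\int\psi(\mathbf P+\mathbf G1_{S^c})+o(1)=\int\psi(\mathbf P)+\int\psi(\mathbf G)+o(1).$$

In the same way, the $\chi$ term equals $\int\chi(\hat{\mathbf Q})+\int\chi(\hat{\mathbf G})+o(1)$. The three parts are asymptotically orthogonal, by the hypotheses and (6). Now use (8). $\square$

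*Proof of Theorem 3.* Take any sequence $\mathbf F$ with $s\to\infty$. Suppose first that $\|F_a\|_\infty$ and $\|\hat F_a\|_\infty$ are also bounded. Convolving with a narrow Gaussian density, and then multiplying by a wide Gaussian of height one, increases none of the three norms. By (4) and (9), we may therefore assume that the $F_a$ are Schwartz functions.

The variable $\sum_ag_a(F_a)$ has mean zero and variance $\sum_a\|F_a\|_2^2$. For $k\ge3$, apply Lemma 1 and Proposition 2. A line is admissible only if all the $a_i$ agree and it is spanned by $(1,\dots,1)$. The hyperplane $\varepsilon^\perp$ is admissible exactly when $\varepsilon$ sums to zero on each class. Its integral is $\int\prod_i\hat F_{a_i}(\varepsilon_i\xi)\,d\xi$ by Fourier inversion, and $\pm\varepsilon$ give the same hyperplane. The $k$th cumulant is thus

$$\sum_a\int F_a^k+\frac12\int\mathbb E\Big(2\,\mathrm{Re}\sum_a\hat F_a(\xi)e^{i\Theta_a}\Big)^kd\xi+o(1).\tag{10}$$

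The main term is bounded by $C^k$, with $C$ independent of $k$ and $s$. Along a subsequence, all the cumulants converge. Their limits define a law with an entire moment generating function, so the method of moments applies. Summing the cumulant series gives (8), which proves the theorem in this case.

In general, fix $M>1$ and set $S=\{\max_a|F_a|>M\}$ and $T=\{\max_a|\hat F_a|>M\}$. Put $P_a=F_a1_S$, $\hat Q_a=\hat F_a1_T$ and $G_a=F_a-P_a-Q_a$. Then $|S|$, $|T|$, $\|P_a\|_1$ and $\|\hat Q_a\|_1$ are $O(1/M)$.

We have $G_a=F_a1_{S^c}-Q_a$ and $\hat G_a=\hat F_a1_{T^c}-\hat P_a$. So the first case applies to $\mathbf G$, and (6) verifies the hypotheses of Lemma 4. That lemma gives $\Psi(\mathbf F)=\Psi(\mathbf G)+O(1/M)+o(1)$. Also, $\mathbb E|g_a(P_a+Q_a)|=O(1/M)$. Let $s\to\infty$ and then $M\to\infty$. $\square$

### 3.2. When the CLT holds

**Corollary 5.** *Let $s\to\infty$, let $n=n_s$ be arbitrary, and let $f=f_s\in L^1\cap L^2$ have $\|f\|_2=1$. The standardized error $\sqrt n\,g_n(f)$ converges to $N(0,1)$ if and only if, for every $\epsilon>0$,*

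$$\int_{|f|>\epsilon\sqrt n}f^2\to0\qquad\text{and}\qquad\int_{|\hat f|>\epsilon/\sqrt n}|\hat f|^2\to0.$$

*In that case, the standardized errors for $m$ shifts of one lattice are asymptotically independent.*

*Proof.* Let $F$ be the rescaling (2) of $\sqrt nf$, so that $\|F\|_2=1$. The conditions say that $\int_{|F|>\epsilon}F^2$ and $\int_{|\hat F|>\epsilon}|\hat F|^2$ tend to zero. Since $\psi$ and $\chi$ are $O(\min(|u|^2,|u|^3))$, they make both integrals in (8) tend to zero for $\mathbf F=(r_1F,\dots,r_mF)$.

Conversely, for $m=1$ both $\mathrm{Re}\,\psi(u)$ and $\chi(u)$ are at least $c\min(|u|^2,|u|^4)$. The CLT forces $\mathrm{Re}\,\Psi(F)\to-1/2$, and hence both conditions. $\square$

## 4. Error distribution for an arbitrary integrand

Theorem 3 describes the error at the scale of its standard deviation. When the rule works well, the typical error is much smaller, because the variance comes from rare bad lattices. We now give an approximation that holds at every scale.

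### 4.1. Splitting the integrand

Let $F\in L^1$. A *decomposition* of $F$ is an identity $F=P+Q+G$ with $P\in L^1$ and $Q,G\in L^2$, where $P$ vanishes outside a set $S$ and $\hat Q$ vanishes outside a set $T=-T$. For $K\ge12$, call it a *$K$-splitting* if there is a $t\ge0$ such that:

(a) $|S|+|T|\le K+1$ and $\|G\|_2^2\le(K+1)t^2$;

(b) $\int_SG^2+\int_{S^c}(G^2-t^2)_+\le t^2$, and the same holds with $|\hat G|$ and $T$ in place of $G$ and $S$;

(c) $\int\min(P^2,t^2)+\int\min(|\hat Q|^2,t^2)+\|G\|_2^2\ge Kt^2/4$.

Separating spikes from sinusoids by an uncertainty principle is an idea familiar from Donoho and Stark (1989).

**Lemma 6.** *If $s$ is large enough in terms of $K$, every $F\in L^1(\mathbb R^s)$ has a $K$-splitting.*

*Proof.* Let $\Delta(t)$ be the infimum of the cost $|S|+|T|+\|G\|_2^2/t^2$ over all decompositions. It is a concave function of $t^{-2}$, and taking $S=\{|F|>t\}$ shows that $\Delta(t)\le\|F\|_1/t$. So $\Delta$ is continuous on $(0,\infty)$ and tends to zero at infinity.

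Suppose that $\Delta(t)=K$ for some $t$, and normalize so that $t=1$. Choose a decomposition of cost at most $K+1$, and put $H=P+G$. Keeping $Q$ and replacing $S$ by $\{|H|>1\}$ shows that

$$|S|+\|G\|_2^2\le\int\min(1,H^2)+1.$$

Equivalently,

$$\int_SG^2+\int_S(1-H^2)_++\int_{S^c}(G^2-1)_+\le1.$$

This gives the first half of (b). It also gives

$$|S|\le\int_S\min(1,H^2)+1\le2\int\min(1,P^2)+3.$$

The same argument applied to $\hat Q+\hat G$ gives the second half of (b) and the corresponding bound on $|T|$. The cost is at least $K$, so the left side of (c) is at least $(K-6)/2\ge K/4$.

Otherwise $\Delta<K$ everywhere. There are then decompositions with $|S_j|+|T_j|\le K$ and $\|G_j\|_2\to0$. The differences $P_j-P_l$ and $Q_j-Q_l$ lie in $L^2$, and their sum tends to zero. For large $s$, (6) bounds their inner product by half the product of their norms. Hence each difference tends to zero. Taking limits gives $F=P+Q$, and Fatou's lemma shows that the sets $\{P\ne0\}$ and $\{\hat Q\ne0\}$ have total measure at most $K$. In particular $P\in L^1$, and this is a $K$-splitting with $t=0$. $\square$

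### 4.2. The approximation theorem

Given a splitting and $\lambda>0$, define

$$Y_a^\lambda=\frac1\lambda\sum_{x\in\Pi_a}P(x)-\int P+\sum_{\xi\in\Pi^*}2|\hat Q(\xi)|\cos\Theta_{\xi,a}+\frac{\|G\|_2}{\sqrt\lambda}Z_a,\qquad 1\le a\le m.\tag{11}$$

Here $\Pi_a$ is a Poisson process of intensity $\lambda$ on $S$, and $\Pi^*$ is one of intensity $1/(2\lambda)$ on $T$. The $\Theta_{\xi,a}$ are uniform phases and the $Z_a$ are standard normal. All these objects are independent. The replicates share only $\Pi^*$, which represents the choice of lattice. The law of (11) is infinitely divisible.

**Theorem 7.** *Fix $m$, $\lambda>0$ and $\epsilon>0$. For every sufficiently large $K$ there is an $s_0$ such that the following holds for $s\ge s_0$. Every $F\in L^1(\mathbb R^s)$ has a $K$-splitting, and every $K$-splitting satisfies*

$$d\big((g_{\lambda,a}(F))_{a\le m},\,(Y_a^\lambda)_{a\le m}\big)\le\epsilon.$$

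By (2), the case $\lambda=1$ already covers every $f$ and every $n$. Other values of $\lambda$ let us use one splitting at several densities.

*Proof.* Fix $K$ and take any sequence of splittings with $s\to\infty$. It suffices to bound the limiting distance, along a subsequence, by a quantity that depends only on $K,m,\lambda$ and tends to zero as $K\to\infty$. Constants $C$ depend only on $m$ and $\lambda$.

Rescale by (2) to density one. If $t>0$, also divide the integrand by $t$. Conditions (a)–(c) then give

$$\|G\|_2^2\le CK,\qquad\int_SG^2+\int(G^2-C)_+\le C,\qquad D_{Y_a}(1)\ge K/C,\tag{12}$$

and the middle bound holds for $|\hat G|$ and $T$ as well. Put $G'=G-G1_S-(\hat G1_T)^\vee$. Then $\|G-G'\|_2\le C$, and (6) gives $\|G'1_S\|_2+\|\hat G'1_T\|_2\to0$. If $t=0$, then $G=G'=0$.

*Step 1: points and frequencies.* Let $T^+=T\cap\{\xi_1>0\}$. By Ryff (1970), we can write $P=p\circ u$ on $S$ and $|\hat Q|=b\circ v$ on $T^+$, where $p$ and $b$ are nondecreasing, and $u$ and $v$ carry normalized Lebesgue measure to the uniform law on $(0,1)$. Define the point processes

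$$N_a=\{u(x):x\in(L+U_a)\cap S\},\qquad N^*=\{(v(h),w(h)):h\in L^*\cap T^+\},$$

counted with multiplicity, where $w_a(h)=2\cos(2\pi h\cdot U_a+\arg\hat Q(h))$. Then

$$V_a:=g_a(P+Q)=\sum_{u\in N_a}p(u)-\int P+\sum_{(v,w)\in N^*}b(v)w_a.\tag{13}$$

These processes live on fixed compact spaces and have bounded expected sizes. Pass to a subsequence along which $|S|$, $|T|$ and $\|G\|_2$ converge, and along which the processes converge in law jointly with $(g_a(G'))_a$. Denote the limit of the last vector by $\Gamma$.

For continuous real $\phi_a,\omega_a$ on $[0,1]$, let $P_a=(\phi_a\circ u)1_S$. Let $\hat Q_a=(\omega_a\circ v)e^{i\arg\hat Q}$ on $T^+$, extended by conjugate symmetry and by zero outside $T$. Apply Theorem 3 and Lemma 4 to $F_a=P_a+Q_a+r_aG'$, with $r\in\mathbb R^m$. In the limit, the processes $N_a$, the vector measure $M=\sum_{(v,w)\in N^*}w\,\delta_v$ and the vector $\Gamma$ are independent. Each $N_a$ is Poisson of intensity $\lim|S|$. The atoms of $M$ form a Poisson process of intensity $\lim|T|/2$, with independent masses distributed as $(2\cos\Theta_a)_a$.

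By Fatou's lemma, the limit of $N^*$ has at most $\lim|T|/2$ points on average. It has at least as many points as $M$ has atoms, so the two numbers agree almost surely. Thus $M$ determines the limit of $N^*$, which is the marked Poisson process corresponding to (11).

*Step 2: uniformity in $p$ and $b$.* Let $V^\circ$ be the vector (11) without its normal term, and let $Z'$ be a further standard normal vector. Take $Z'$ independent of everything else, and $\Gamma$ independent of $V^\circ$. We claim that

$$d\big(V+(g_a(G'))_a+Z',\ V^\circ+\Gamma+Z'\big)\to0.\tag{14}$$

Fix the number of points in each process, and list the points in random order. Append the $m$ coordinates $g_a(G')+Z'_a$. The resulting vector, of dimension $k$ say, converges to a law with a density. Divide each axis into $2J$ intervals of equal limiting probability, so that zero is a division point for every $w$ coordinate.

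In each orthant of the $w$ coordinates, the event $\{V_a+g_a(G')+Z_a'\le y_a\}$ is monotone in each coordinate, by (13). A monotone set cuts at most one cell in each diagonal chain of cells. The $m$ events therefore cut a fraction at most $mk/J$ of the cells, whatever $p$, $b$ and $y$ may be. By absolute continuity, the limiting probability of these cells tends to zero as $J\to\infty$, uniformly in their choice.

For fixed $J$, the cell probabilities on the two sides of (14) have the same limits. The numbers of points are tight, so (14) follows. If $t=0$, the same argument without the appended coordinates gives $d(V,V^\circ)\to0$, which finishes that case.

*Step 3: the normal term.* By (12),

$$\int\min(|G|^3K^{-3/2},\,G^2K^{-1})\le CK^{-1/2},$$

and the same holds for $|\hat G|$. Let $\sigma=\lim\|G\|_2$. Theorem 3, (8) and $\|G-G'\|_2\le C$ give

$$\big|\mathbb E\,e^{ir\cdot\Gamma/\sqrt K}-e^{-\sigma^2|r|^2/(2K)}\big|\le C_rK^{-1/2},\qquad r\in\mathbb R^m.$$

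Since $\sigma^2/K\le C$, the continuity theorem shows that the Prokhorov distance between $\Gamma/\sqrt K$ and $\sigma Z/\sqrt K$ tends to zero as $K\to\infty$, uniformly over the sequences considered.

Couple $\Gamma$ and $Z$ accordingly, independently of $V^\circ$. There is then an $\eta=\eta_K\to0$ such that, for large $s$, each of the vectors

$$(g_a(G-G'))_a-Z'\qquad\text{and}\qquad\Gamma+Z'-\|G\|_2Z$$

has norm at most $\eta\sqrt K$ outside an event of probability $\eta$. With (14), this yields

$$\mathbb P[g_a(F)\le y_a\ \forall a]\le\mathbb P[Y_a\le y_a+2\eta\sqrt K\ \forall a]+2\eta+o(1),$$

and the analogous lower bound, uniformly in $y$. By (7) and (12), each $Y_a$ falls in a given interval of length $2\eta\sqrt K$ with probability at most $C(\eta+K^{-1/2})$. This completes the proof. $\square$

## 5. Comparison with Monte Carlo

By *Poisson Monte Carlo* we mean the estimator $n^{-1}\sum_{x\in\Pi}f(x)$, where $\Pi$ is a Poisson process of intensity $n$.

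**Corollary 8.** *Let $0<\gamma<e/2$. As $s\to\infty$, the Kolmogorov distance between $\hat\mu_n$ and the Poisson Monte Carlo estimator tends to zero, uniformly over $n\le\gamma^s$ and over all integrable $f$ that vanish outside a set of volume one.*

*Proof.* The rescaled integrand $F$ vanishes outside a set of volume $\gamma^s$. Fix a large $K$. If $|\{F\ne0\}|\le K$, apply Theorem 7 with $P=F$ and $t=0$. Otherwise choose $t>0$ with $\int\min(1,F^2/t^2)=K$, and take $S=\{|F|>t\}$, $P=F1_S$, $G=F-P$ and $T=\emptyset$.

Only the Fourier half of (b) needs checking. By (5) and Hölder's inequality,

$$\int(|\hat G|^2-t^2)_+\le t^{2-q'}\|\hat G\|_{q'}^{q'}\le t^2\Big(\sqrt K\,\big(\rho_q\gamma^{1/q-1/2}\big)^s\Big)^{q'}.$$

As $q\uparrow2$ we have $\log\rho_q\sim-(1/q-1/2)\log(e/2)$. For $q$ near 2 and $s$ large, the right side is therefore at most $t^2$, and Theorem 7 applies.

For Poisson sampling, the sums of $P$ and of $G$ are independent. Since $|G|\le t$, the centered sum of $G/(t\sqrt K)$ has a characteristic function within $C_rK^{-1/2}$ of the normal one at each $r$. The argument of Step 3 shows that the Monte Carlo error is also close to (11). $\square$

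For indicator functions, this extends the CLT of Alam, Ghosh and Han (2024) from subexponential volumes to all sets whose volume tends to infinity and is at most $\gamma^s$.

**Example 1.** The constant $e/2$ in Corollary 8 cannot be increased. Let $e/2<v<\gamma$ and $\tau=v/\sqrt{2\pi e}$, and let $F_0$ be the square root of the $N(0,\tau^2I)$ density. Let $F$ be its restriction to the shell $\big||x|/(\tau\sqrt s)-1\big|\le s^{-1/4}$.

The shell has volume $v^{s+o(s)}$, while $\|F-F_0\|_2\to0$ and $\|F\|_\infty\to0$. Hence the Poisson error at density one converges to $N(0,1)$. On the other hand, $|\hat F_0|^2$ is the $N(0,(4\pi\tau)^{-2}I)$ density, which concentrates on a ball of volume $(e/(2v))^{s+o(s)}\to0$. By (3) and (4), the lattice error tends to zero in probability. Undoing (2) with $n=\gamma^s$ gives the required integrand. $\square$

## 6. A fixed integrand and confidence intervals

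We now fix $f$, $s$ and $m$, and let the real parameter $n$ tend to infinity.

**Theorem 9.** *Fix $m\ge2$, $\beta_0\ge1/2$, $0<\alpha\le0.08$ and $\epsilon>0$. The following holds for all sufficiently large $s$. Let $f\in L^1(\mathbb R^s)$, and suppose that $g_n(f)/b_n$ converges in distribution to an atomless variable $X$. Suppose also that $b_n>0$ and $b_{\lambda n}/b_n\to\lambda^{-\beta}$ for every $\lambda>0$, where $1/2\le\beta\le\beta_0$. Then:*

*(i) The law of $X$ is within Kolmogorov distance $\epsilon$ of a symmetric stable law of index $1/\beta$.*

*(ii) For all large $n$, the interval between the smallest and largest estimates from $m$ shifts of one lattice covers $\mu$ with probability within $\epsilon$ of $1-2^{1-m}$.*

*(iii) For all large $n$, the two-sided Student interval of level $1-\alpha$, computed from $m$ independent pairs $(L,U)$, covers $\mu$ with probability at least $1-\alpha-\epsilon$.*

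If $f$ is also in $L^2$, the condition $\beta\ge1/2$ is automatic, by (4).

*Proof.* Suppose there are counterexamples $f_s,X_s,\beta_s$ with $s\to\infty$. We may assume that $\beta_s\to\beta$. Multiply $b_n$ by a constant so that

$$\sup_y\mathbb P[y\le X_s\le y+1]=1/2.\tag{15}$$

Choose $n=n_s$ very large, at a value where (ii) or (iii) fails if that is the failing assertion. Let $F_s$ be the rescaling (2) of $f_s/b_n$. Convergence to an atomless law holds in Kolmogorov distance, so we can arrange that $d(\lambda^{\beta_s}g_\lambda(F_s),X_s)\to0$ for every rational $\lambda>0$.

Apply Theorem 7 to a $K_s$-splitting, with $K_s\to\infty$ slowly enough. For every rational $\lambda>0$, it gives

$$d\big(X_s,\ \lambda^{\beta_s-1}A_s(\lambda)+\lambda^{\beta_s}B_s(1/\lambda)\big)\to0.\tag{16}$$

Here $A_s$ and $B_s$ are independent Lévy processes. The first comes from $P$ and $G$ in (11). The second comes from $Q$ and is symmetric. Write $D_{A_s}$ for $D_{A_s(1)}$, and similarly for $B_s$. By (7) and (15),

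$$\limsup_s\big[\lambda D_{A_s}(\lambda^{1-\beta_s})+\lambda^{-1}D_{B_s}(\lambda^{-\beta_s})\big]\le C_0,\tag{17}$$

with $C_0$ independent of $\lambda$.

Taking $\lambda=1$ bounds $D_{A_s}(1)$ and $D_{B_s}(1)$. Taking $\lambda$ large for $A_s$ and small for $B_s$ shows that $\lim_{r\to\infty}\limsup_sD(r)=0$ for both. Along a subsequence, therefore, $A_s(1)-c_s$ and $B_s(1)$ converge in law, for suitable constants $c_s$. By (16) with $\lambda=1$ and $\lambda=2$, both $X_s-c_s$ and $X_s-2^{\beta_s}c_s$ are tight. So $c_s$ is bounded, and we may take $c_s=0$ along a further subsequence.

We obtain independent Lévy processes $A$ and $B$, with $B$ symmetric, such that

$$X_s\Rightarrow X_\infty\overset d=\lambda^{\beta-1}A(\lambda)+\lambda^\beta B(1/\lambda)\qquad\text{for all }\lambda>0.\tag{18}$$

By (15), $X_\infty$ is not constant. The function $D$ passes to weak limits of infinitely divisible laws, so $\lambda D_A(\lambda^{1-\beta})\le C_0$.

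Suppose that $\beta>1/2$. Since $D_A(r)\ge\min(1,r^{-2})D_A(1)$, letting $\lambda\to\infty$ gives $D_A(1)=0$. Thus $A(\lambda)=c\lambda$. By (18), $X_\infty$ is symmetric about $c\lambda^\beta$ for every $\lambda$, so $c=0$. Now (18) says that $X_\infty$ is symmetric stable of index $1/\beta$.

Suppose that $\beta=1/2$. Then $r^2D_A(r)\le C_0$, so $A(1)$ has finite variance. As $\lambda\to\infty$, the variable $\sqrt\lambda B(1/\lambda)$ converges in law to the Gaussian component of $B(1)$. By (18) and the ordinary CLT, $A$ has mean zero and $X_\infty$ is centered normal. Cramér's decomposition theorem then shows that $A(1)$ is centered normal or zero.

In both cases, $X_\infty$ is a nondegenerate symmetric stable variable of index $1/\beta$, and $A(1)$ is symmetric. Symmetric stable laws are atomless and depend continuously on the index, so (i) holds for large $s$.

The frequency part of (11) is invariant in law under a change of sign of any coordinate. The other parts are independent of it and converge to independent symmetric variables. Every limit of $(g_{1,a}(F_s))_a$ is therefore invariant under sign changes and has atomless marginals. Each orthant has probability $2^{-m}$, which gives (ii).

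Finally, a symmetric stable law is a scale mixture of centered normal laws. For independent observations from such mixtures, the two-sided Student test is conservative for every $m\ge2$ when $\alpha\le0.08$ (Bakirov and Székely, 2006). This gives (iii). All three conclusions hold for large $s$ along the subsequence, a contradiction. $\square$

**Example 2.** Let $\beta>1/2$, and let $f$ be the Matérn function with $\hat f(\xi)=(1+|\xi|^2)^{-\beta s/2}$. By (4), $n^\beta g_n(f)$ converges in probability to $\sum_{0\ne h\in L^*}|h|^{-\beta s}\mathrm e(h\cdot U)$. This Epstein series is a nonconstant real-analytic function of $U$ away from $L$, so its law is atomless. Theorem 9 applies with $b_n=n^{-\beta}$. For large $s$ and then large $n$, the range of six shifts has coverage close to $31/32$, and its width is $O(n^{-\beta})$ in probability. $\square$

## Appendix A: Proof of the moment estimate

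Let $W$ be indecomposable, of dimension $r$, and let $E=\{1,\dots,k\}$. A *base* is a set $B\subseteq E$ of $r$ linearly independent rows of $w$. Put $p_B=|\det w_B|$, a positive integer. Relative to $B$, write row $j\notin B$ as $\sum_{i\in B}c_{ji}\,(\text{row }i)$. By Cramer's rule,

$$|c_{ji}|=p_{B-i+j}/p_B,$$

where $p$ is zero on sets that are not bases. Call $(i,j)$ an *edge* if $c_{ji}\ne0$. The bipartite graph formed by the edges is connected, because $W$ is indecomposable.

### A.1. Choosing the Fourier variables

By Edmonds (1971), the convex hull of the indicator vectors $1_B$ of the bases is

$$\mathcal P=\{x\in\mathbb R^E:\ x(E)=r,\ \ x(A)\le\operatorname{rk}A\text{ for all }A\subseteq E\}.$$

Here $x(A)=\sum_{l\in A}x_l$, and $\operatorname{rk}A$ is the rank of the rows in $A$. A set is *tight* for $x$ if $x(A)=\operatorname{rk}A$. By submodularity of the rank, tight sets are closed under unions and intersections.

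Let $\mathcal X$ be the convex set of minimizers of $\sum_l|x_l-1/2|$ over $\mathcal P$. Call a base *usable* if it has positive weight in some representation of some point of $\mathcal X$ as a convex combination of bases. By averaging such representations, fix

$$x=\sum_{B'\text{ usable}}\theta_{B'}1_{B'}\in\mathcal X,\qquad\theta_{B'}>0,\qquad\sum\theta_{B'}=1.$$

We make this choice depend only on the family of bases, for which there are finitely many possibilities. So there is a $\theta\in(0,1/2)$, depending only on $k$, with $\theta_{B'}\ge\theta$ for all usable $B'$. Fix one usable base $B$.

A *cut* is a tight set $A$ such that $x_l\le1/2$ on $A$ and $x_l\ge1/2$ outside $A$.

**Lemma 10.** *A cut exists. If $(i,j)$ is an edge and $B-i+j$ is not usable, some cut contains $i$ but not $j$.*

*Proof.* Let $R_l$ be the smallest tight set containing $l$. If $l'\in R_l$, then $x+\delta(e_l-e_{l'})\in\mathcal P$ for small $\delta>0$, where $e_l$ is the $l$th unit vector. Let $A_0$ be the union of the $R_l$ over all $l$ with $x_l<1/2$. If it contained an $l'$ with $x_{l'}>1/2$, this move would lower the objective. So $A_0$ is a cut.

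We show that $A_0\cup R_i$ satisfies the second assertion. If it does not, there are $i'$ and $j'\in R_{i'}$ such that either $i'=i$ or $x_{i'}<1/2$, and either $j'=j$ or $x_{j'}>1/2$. The point $x+\delta(e_j-e_i)$ has a representation that uses $B-i+j$. So does its average with $x+\delta(e_{i'}-e_{j'})$, which is

$$x+\tfrac\delta2(e_{i'}-e_i)+\tfrac\delta2(e_j-e_{j'}).$$

Each of these two moves is either zero, or gains $\delta/2$ in one coordinate of the objective and loses at most $\delta/2$ in another. The average therefore lies in $\mathcal X$, and $B-i+j$ is usable, a contradiction. $\square$

### A.2. Bounding one integral

**Lemma 11.** *Under the hypotheses of Proposition 2,*

$$|I_W|\le\prod_{B'\text{ usable}}p_{B'}^{-s\theta_{B'}}.\tag{19}$$

*If $(i,j)$ is an edge and $B-i+j$ is not usable, then, with $q=1/(1-\theta)$,*

$$|I_W|\le\rho_q^{\,s}\,p_{B-i+j}^{-s\theta}.\tag{20}$$

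*Proof.* Let $A$ be a cut. Since $A$ is tight, $|B'\cap A|=\operatorname{rk}A$ for every usable $B'$. In particular, $c_{ji}=0$ for $j\in A\setminus B$ and $i\in B\setminus A$.

In $I_W$, take the arguments $y_i$ of the functions $F_i$, $i\in B$, as variables. Insert the Fourier inversion formula for each $F_j$ with $j\notin A\cup B$, and integrate over the $y_i$ with $i\in B\setminus A$. This gives

$$I_W=p_B^{-s}\iint\Phi_1(y)\,\Phi_2(\xi)\ \mathrm e\Big(\sum_{i\in A\cap B,\ j\notin A\cup B}c_{ji}\,\xi_j\cdot y_i\Big)\,dy\,d\xi,\tag{21}$$

where $y=(y_i)_{i\in A\cap B}$, $\xi=(\xi_j)_{j\notin A\cup B}$, and

$$\Phi_1=\prod_{l\in A}F_l(y_l),\qquad\Phi_2=\prod_{l\notin A}\hat F_l(\xi_l).$$

The remaining arguments are $y_j=\sum_ic_{ji}y_i$ for $j\in A\setminus B$, and $\xi_i=-\sum_jc_{ji}\xi_j$ for $i\in B\setminus A$.

For usable $B'$, put

$$u_{B'}=\prod_{l\in A\cap B'}|F_l(y_l)|^2,\qquad v_{B'}=\prod_{l\notin A\cup B'}|\hat F_l(\xi_l)|^2.$$

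We have $|F_l|\le|F_l|^{2x_l}$ for $l\in A$, and $|\hat F_l|\le|\hat F_l|^{2(1-x_l)}$ for $l\notin A$. Hence

$$|\Phi_1|\le\prod u_{B'}^{\theta_{B'}},\qquad|\Phi_2|\le\prod v_{B'}^{\theta_{B'}}.$$

The matrix $(c_{ji})$ with $j\in B'\setminus B$ and $i\in B\setminus B'$ is block triangular with respect to $A$, with square diagonal blocks. Let $d_1(B')$ and $d_2(B')$ be their absolute determinants, so that $d_1(B')d_2(B')=p_{B'}/p_B$. A change of variables gives $\int u_{B'}\le d_1(B')^{-s}$ and $\int v_{B'}\le d_2(B')^{-s}$. Hölder's inequality in (21) now proves (19).

For (20), use a cut that contains $i$ but not $j$. Fix all the variables in (21) except $y_i$ and $\xi_j$. The phase is then $c_{ji}\,\xi_j\cdot y_i$, plus terms that depend on at most one of these two variables. Since $1/q'=\theta$, inequality (5) bounds the integral in $(y_i,\xi_j)$ by

$$\rho_q^{\,s}\,|c_{ji}|^{-s\theta}\,\|\Phi_1\|_{L^q(dy_i)}\,\|\Phi_2\|_{L^q(d\xi_j)}.$$

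Let $y'$ denote the other $y$ variables. We have $u_B\le\tilde u(y')$, where $\tilde u$ is $u_B$ without its factor $|F_i(y_i)|^2$, and $\int\tilde u\,dy'\le1$. Put $\theta'_B=\theta_B-\theta$, and $\theta'_{B'}=\theta_{B'}$ for $B'\neq B$. These weights sum to $1/q$. Two applications of Hölder's inequality give

$$\int\|\Phi_1\|_{L^q(dy_i)}\,dy'\le\int\tilde u^{\,\theta}\prod_{B'}\Big(\int u_{B'}\,dy_i\Big)^{\theta'_{B'}}dy'\le\prod_{B'}d_1(B')^{-s\theta_{B'}},$$

where we used $d_1(B)=1$. The same argument applies to $\Phi_2$ with $d_2$. Therefore

$$|I_W|\le\rho_q^{\,s}|c_{ji}|^{-s\theta}\prod_{B'}p_{B'}^{-s\theta_{B'}}\le\rho_q^{\,s}\big(|c_{ji}|\,p_B\big)^{-s\theta}.\qquad\square$$

### A.3. Summing over subspaces

*Proof of Proposition 2.* Let $H$ be the maximum of $p_B$ and of the $p_{B-i+j}$ over all edges. Lemma 11 gives $|I_W|\le H^{-s\theta}$. The subspace $W$ is determined by $B$, $p_B$ and the integers $p_Bc_{ji}$. So at most $2^k(2H+1)^{k^2}$ subspaces have a given $H$, and those with $H\ge2$ contribute $O(2^{-s\theta})$ for large $s$.

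Only finitely many $W$ have $H=1$. Among them, those with $r=1$ or $r=k-1$ are exactly the excluded lines and hyperplanes. It remains to prove exponential decay when $H=1$ and $2\le r\le k-2$. If some edge gives a base that is not usable, this follows from (20).

Suppose that every edge gives a usable base. All usable bases meet a cut in the same number of elements, so no edge crosses a cut. By connectedness, a cut is either $E$ or $\emptyset$. Connectedness also shows that $1_B$ and the vectors $1_{B-i+j}$ affinely span the hyperplane $x(E)=r$. Hence $x$ is an interior point of $\mathcal P$ in that hyperplane, and $0<x_l<1$ for all $l$.

Suppose that the cut is $E$. Then $|I_W|\le\int\prod_l(|F_l(y_l)|^2)^{x_l}\,dy$. By the inequality of Brascamp and Lieb (1976), applied to one coordinate of $\mathbb R^s$ at a time, this is at most $\Lambda^s$. Here $\Lambda$ is the supremum of the same integral for $s=1$, with each $|F_l|^2$ replaced by a Gaussian density $\sqrt{a_l}\,e^{-\pi a_lt^2}$. By the Cauchy–Binet formula,

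$$\Lambda^{-2}=\inf_{a_l>0}\ \sum_{B'\text{ a base}}p_{B'}^2\Big(\prod_{l\in B'}x_l\Big)\exp\langle\log a,\,1_{B'}-x\rangle.$$

Because $x$ is interior, this function of $\log a$ is coercive modulo constant vectors. The infimum is therefore attained.

For the extremal Gaussians, the integral equals $\int\prod u_{B'}^{\theta_{B'}}$. By Hölder's inequality it is at most 1, and it is strictly less unless all the $u_{B'}$ are proportional. Since $r\ge2$ and the graph is connected, some $j$ has at least two neighbors. For such a $j$ and a neighbor $i$, the forms $y_i$ and $y_j$ are not proportional, so neither are $u_B$ and $u_{B-i+j}$. Hence $\Lambda<1$.

If the cut is $\emptyset$, apply the same argument to the functions $\hat F_l$, the forms $\xi_l$, the exponents $1-x_l$ and the complements of the bases, using $k-r\ge2$. $\square$
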